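# Computing the Entire Phase Transition of Compressed Sensing with Bounded Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of Gaussian measurements needed by a convex recovery program is usually computed from the mean squared distance between a Gaussian vector and a scaled subdifferential. Daei, Haddadi, Amini and Lotz bounded the gap between this quantity and the statistical dimension. Their bound grows with the Gaussian width and with a condition parameter, and it concerns only the center of the transition. We extend the computation to every success probability by replacing the mean with an exponential moment. We prove that the resulting formula differs from the true number of required measurements by at most an absolute constant. The same constant serves for all dimensions, regularizers, signals and success probabilities, including probabilities exponentially close to zero or one.

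**Index Terms.** Phase transition, error estimate, conic intrinsic volumes, large deviations.

## I. Introduction

Convex recovery from random measurements passes from failure to success within a short range of sample sizes [1], [3]–[5]. Let $\mathbf A\in\mathbb R^{m\times n}$ have i.i.d. standard normal entries, and let $f$ be a proper convex function. We try to recover $x\in\mathbb R^n$ by solving

$$\mathsf P_f:\qquad \min_{y\in\mathbb R^n} f(y)\quad\text{subject to}\quad \mathbf Ay=\mathbf Ax .$$

Let $\operatorname{suc}(m)$ be the probability that $x$ is the unique solution. We parametrize success probabilities by the standard normal distribution function $\Phi$ and define

$$m_*(z):=\min\{m\ge0:\ \operatorname{suc}(m)\ge\Phi(z)\},\qquad z\in\mathbb R .$$

The transition is centered at the statistical dimension $\delta$ of the descent cone [1]. As $\delta$ is rarely available, one follows Stojnic [4] and computes the upper bound

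$$U_\delta:=\inf_{t\ge0}\mathbb E\operatorname{dist}^2(g,t\,\partial f(x)),\qquad g\sim\mathcal N(0,I_n).$$

The main theorem of Daei, Haddadi, Amini and Lotz [2] bounds the error $E_\delta:=U_\delta-\delta$ by a multiple of $\beta(\omega+\beta)$. Here $\omega\approx\sqrt\delta$ is the Gaussian width, and $\beta\ge1$ depends on $\partial f(x)$. Three questions remain.

1. Must the error depend on $\beta$ or $\omega$?
2. Can a computation of this kind give $m_*(z)$ itself?
3. Can its error stay bounded in the tails, where $|z|$ grows with $n$?

### A. Motivation

The statistical dimension is an intermediate quantity. A designer needs the number of measurements that achieves a prescribed reliability. Combining [2] with [1, Theorem II] gives only

$$|m_*(z)-U_\delta|\le C\beta(\omega+\beta)+C(1+|z|)\sqrt n .$$

No estimate of $E_\delta$ can remove the second term, because $m_*(z)$ does vary with $z$. A normal correction helps near the center, but its error in the tails can be proportional to $n$ (Section IV). The formula itself therefore has to be extended.

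### B. Contributions

1. *A bounded error along the entire transition.* We define a function $U(z)$ from the distances $\operatorname{dist}(g,t\partial f(x))$, with $U(0)=U_\delta$. Theorem 1 states that $|m_*(z)-U(z)|$ is bounded by an absolute constant.

2. *Two-sided tail estimates for every convex cone.* The main step is Theorem 3: the Chernoff exponent of the conic intrinsic volumes determines each of their quantiles up to an absolute constant. Theorem 2 shows that the subdifferential determines this exponent up to a shift of one dimension.

### C. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm. For a random scalar, vector or matrix, $\|X\|:=(\mathbb E|X|^2)^{1/2}$ and $\operatorname{sd}(X):=\|X-\mathbb EX\|$. The metric projection onto $S$ is $\Pi_S$, the polar of a cone $\mathcal C$ is $\mathcal C^\circ$, and the unit ball is $\mathbb B^n$. The Jacobian of $F$ is $DF$. The variable $Z$ is standard normal with density $\phi$, and $\bar\Phi:=1-\Phi$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which may change between occurrences.

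### D. Outline

Section II collects background. Sections III and IV describe earlier estimates and their limits. Section V states our results, and Section VI concludes. The proofs are in the appendices.

## II. Convex Geometry

### A. Descent Cones

The descent cone is $\mathcal D(f,x)=\bigcup_{t>0}\{y:f(x+ty)\le f(x)\}$. Our only assumption is

$$\partial f(x)\ne\emptyset,\qquad 0\notin\partial f(x).\tag{1}$$

Under (1), the polar of $\mathcal D(f,x)$ is the closure of $\operatorname{cone}\partial f(x)=\bigcup_{t\ge0}t\,\partial f(x)$ [17, Theorem 23.7].

### B. Intrinsic Volumes and Statistical Dimension

For a polyhedral cone $\mathcal C$, the intrinsic volume $v_k$ is the probability that $\Pi_{\mathcal C}(g)$ lies in the relative interior of a $k$-dimensional face. For a general closed convex cone, $v_k$ is the limit along polyhedral approximations. Let $V$ have the law $\mathbb P\{V=k\}=v_k$, and put

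$$\delta:=\mathbb EV,\qquad \sigma^2:=\operatorname{Var}V,\qquad \Lambda(\lambda):=\log\mathbb Ee^{\lambda V},\qquad \xi_\lambda:=\tfrac12(1-e^{-2\lambda}).$$

The variable associated with $\mathcal C^\circ$ has the law of $n-V$. By [7, Propositions 4.3 and 4.6],

$$\delta=\mathbb E\operatorname{dist}^2(g,\mathcal C^\circ),\qquad e^{\Lambda(\lambda)}=\mathbb E\exp\big(\xi_\lambda\operatorname{dist}^2(g,\mathcal C^\circ)\big).\tag{2}$$

The Gaussian width $\omega:=\mathbb E\operatorname{dist}(g,\mathcal C^\circ)$ satisfies $\omega^2\le\delta\le\omega^2+1$. Fu and Wang [11] proved that $(v_k)$ is log-concave. Appendix F gives the short argument in the case we need.

### C. Probability of Success

Let $V$ be associated with the closure of $\mathcal D(f,x)$. The Crofton formula and the interlacing inequalities [1, (5.10) and Proposition 5.9] give

$$\mathbb P\{V\le m-1\}\le\operatorname{suc}(m)\le\mathbb P\{V\le m\}.\tag{3}$$

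See also [8, Section 1.4]. If the cone is a subspace, the right inequality is an equality.

### D. Strongly Log-Concave Measures

Let $\nu\propto e^{-W}$ be a probability measure, where $\nabla W$ is Lipschitz and $\nabla^2W\succeq\alpha I$ almost everywhere, with $\alpha>0$. We use the following classical inequalities:

$$\nu(\mathcal E)\ge\tfrac12\ \Longrightarrow\ \nu\{\operatorname{dist}(\cdot,\mathcal E)>r\}\le\bar\Phi(\sqrt\alpha\,r)\quad(r\ge0),\tag{4}$$

$$\operatorname{Var}_\nu h\le\alpha^{-1}\mathbb E_\nu|\nabla h|^2,\tag{5}$$

$$\mathsf W_2^2(\nu',\nu)\le\alpha^{-2}\,\mathbb E_{\nu'}\big|\nabla\log(d\nu'/d\nu)\big|^2.\tag{6}$$

The first is the isoperimetric inequality of [18], and the second is the Poincaré inequality [19]. In the third, $\mathsf W_2$ is the quadratic Wasserstein distance. That inequality combines the logarithmic Sobolev and Talagrand inequalities [19], [20].

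## III. Related Works in Error Estimation

**Result 1** ([1, Theorem 4.3]). If $f$ is a norm and $x\neq0$, then $E_\delta\le2\sup_{s\in\partial f(x)}|s|\big/f(x/|x|)$.

**Result 2** ([2, Theorem 2], with its free parameters fixed). Suppose that some $s_0\ne0$ satisfies $\langle s-s_0,s_0\rangle=0$ for all $s\in\partial f(x)$. Let $s_1$ be the shortest subgradient, and set $\beta=|s_1|/|s_0|$. Then

$$E_\delta\le C\beta(\omega+\beta),\qquad \inf_{t\ge0}\mathbb E\operatorname{dist}(g,t\partial f(x))\le\omega+1.6+4\beta .$$

**Result 3** ([8, Theorem 1.1]). Along any sequence of cones with $\delta\to\infty$ and $\liminf\sigma^2/\delta>0$,

$$\sup_z\big|\mathbb P\{V\le\delta+\sigma z\}-\Phi(z)\big|$$

is at most of order $(\log\delta)^{-1/2}$.

### A. Explanations

Result 2 builds on Foygel and Mackey [6], who treated the case $s_0\in\partial f(x)$. Results 1 and 2 concern the mean of $V$, and Result 3 concerns its central fluctuations. Kabluchko [9] obtains further central limit theorems and studies the Wiener chaos structure of cones.

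Upper bounds on the tails of $V$ for general cones appear in [1], [7], [12]. Among cones with a given statistical dimension, circular cones have the largest exponential moments [10]. Such bounds need not be sharp for the cone at hand. For $\ell_1$ minimization, Donoho and Tanner [13] give finite-size exponential bounds, and Stojnic [14] determines the asymptotic large deviation exponents.

The model for Theorem 3 is the two-sided binomial inequality of Zubkov and Serov [15], which goes back to Alfers and Dinges. It covers the orthant. Related inequalities for other classical distributions are in [16].

Our proofs use several known ideas:

- concentration around a median level set, due to Lévy and generalized by Gromov [21];
- Cramér's exponential change of measure;
- Stein's method [22], with kernels built from the Ornstein–Uhlenbeck semigroup [23], [24].

In [8], the last technique is applied to $|\Pi_{\mathcal C}(g)|^2$. We work directly with $V$, under all of its exponential tilts.

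## IV. The Limits of Existing Results

### A. Results 1 and 2 for $\ell_1$ analysis

Take $f(y)=|\epsilon y_1+2y_2|+|y_2|$ and $x=(1,0)$, with $\epsilon>0$. Then $\partial f(x)=\{\epsilon\}\times[1,3]$, which forces $s_0=(\epsilon,0)$ and $s_1=(\epsilon,1)$. Thus $\beta>1/\epsilon$, and the bound of Result 1 exceeds $6/\epsilon$. Both estimates diverge as $\epsilon\to0$, although $n=2$.

### B. Normal approximation in the tails

Let $f$ be the $\ell_\infty$ norm and $x=(1,\dots,1)$. The descent cone is an orthant, so $V$ is binomial with $\delta=n/2$ and $\sigma=\sqrt n/2$. At $z=\sqrt n$, the normal approximation predicts $\delta+\sigma z=n$ measurements. By (3) and Cramér's theorem, however, $m_*(\sqrt n)/n$ tends to the root $\alpha\approx0.95$ of

$$\alpha\log(2\alpha)+(1-\alpha)\log(2-2\alpha)=\tfrac12 .$$

The prediction is wrong by a multiple of $n$, even with the exact mean and variance.

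## V. Main Results

For $\lambda\ne0$, define

$$u(\lambda):=\inf_{t\ge0}\ \frac1\lambda\log\mathbb E\exp\big(\xi_\lambda\operatorname{dist}^2(g,t\,\partial f(x))\big).$$

As in $U_\delta$, the scale $t$ is deterministic. Set $U(0):=U_\delta$ and

$$U(z):=\begin{cases}\displaystyle\inf_{\lambda>0}\Big\{u(\lambda)+\frac{z^2}{2\lambda}\Big\},&z>0,\\[3mm]\displaystyle\sup_{\lambda<0}\Big\{u(\lambda)+\frac{z^2}{2\lambda}\Big\},&z<0.\end{cases}\tag{7}$$

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every $n$, every proper convex $f$ on $\mathbb R^n$ and every $x$ satisfying (1),*

$$\sup_{z\in\mathbb R}\,|m_*(z)-U(z)|\le C_0 .$$

Proof. See Appendix A.

The theorem rests on two estimates. The first bounds the cost of using a deterministic scale.

**Theorem 2.** *Assume (1), and let $\Lambda$ belong to the closure of $\mathcal D(f,x)$. Then*

$$0\le u(\lambda)-\frac{\Lambda(\lambda)}\lambda\le1\qquad\text{for all }\lambda\ne0 .$$

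*Correspondingly, $0\le U_\delta-\delta\le1$.*

Proof. See Appendix B.

The second estimate passes from exponential moments to quantiles. For a closed convex cone, define $Q(z)$ by (7) with $\Lambda(\lambda)/\lambda$ in place of $u(\lambda)$, and set $Q(0):=\delta$.

**Theorem 3.** *There is an absolute constant $C_1$ such that, for every closed convex cone and every $z\in\mathbb R$,*

$$\mathbb P\{V\le Q(z)-C_1\}\le\Phi(z)\le\mathbb P\{V\le Q(z)+C_1\}.$$

Proof. See Appendix C.

**Remark 1.** The hypothesis of Result 2 implies (1). The last assertion of Theorem 2 removes $\beta$ and $\omega$ from the first bound in Result 2. By Jensen's inequality, it also replaces $\omega+1.6+4\beta$ with $\sqrt{\omega^2+2}$ in the second. These consequences concern only the center. Theorem 1 gives a bounded error at every level $z$, measured against the true sample size.

**Remark 2.** For $z>0$, Chernoff's inequality gives $\mathbb P\{V>Q(z)\}\le e^{-z^2/2}$. At the cost of a bounded shift, Theorem 3 improves the right side to $\bar\Phi(z)$ and supplies a matching lower bound. It assumes nothing about $\sigma$.

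**Remark 3.** Since $m_*$ is integer valued, an error of constant order is the natural limit of accuracy. We have not computed numerical values of $C_0$ and $C_1$.

### A. Evaluation of $U(z)$

Let $f$ be the $\ell_1$ norm, and let $x$ have $k\ge1$ nonzero entries. The squared distance has the law of $\sum_{i\le k}(g_i-t)^2+\sum_{i>k}(|g_i|-t)_+^2$. Put $\chi:=\exp\big(\lambda+\frac12(e^{2\lambda}-1)t^2\big)$. Completing the square in each coordinate gives

$$u(\lambda)=\inf_{t\ge0}\frac1\lambda\Big\{k\log\chi+(n-k)\log\big[1-2\bar\Phi(t)+2\chi\,\bar\Phi(e^\lambda t)\big]\Big\}.$$

Thus an explicit optimization in two scalars gives the sample size of basis pursuit within $C_0$, for all $n$, $k$ and success probabilities.

For $\ell_{1,2}$ minimization, the expectation factorizes over blocks in the same way. For total variation and $\ell_1$ analysis we have no closed form. However, (1) holds whenever $f(x)>0$, so Theorem 1 applies to every analysis operator.

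## VI. Conclusion

The distances from a Gaussian vector to the scaled subdifferential determine the whole success curve of $\mathsf P_f$, up to a bounded horizontal shift. The best value of that shift remains to be found.

## Appendix A: Proof of Theorem 1

Theorem 2 gives $Q\le U\le Q+1$.

We also need the continuity of $Q$. For $z\ge0$, it is a finite infimum of increasing affine functions of $z^2$. This includes $z=0$, because $\inf_{\lambda>0}\Lambda(\lambda)/\lambda=\delta$. It is therefore concave, nondecreasing and upper semicontinuous in $z^2$, hence continuous. The same argument applies to $-Q$ for $z\le0$.

If $m\ge Q(z)+C_1+1$, then (3) and Theorem 3 give $\operatorname{suc}(m)\ge\Phi(z)$. If $m\le Q(z)-C_1-1$, choose $z'<z$ with $Q(z')\ge Q(z)-1$. The same two results give $\operatorname{suc}(m)\le\Phi(z')<\Phi(z)$. The theorem follows with $C_0=C_1+2$. ∎

## Appendix B: Proof of Theorem 2

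Write $S=\partial f(x)$, $\xi=\xi_\lambda$, $d=\operatorname{dist}(\cdot,\operatorname{cone}S)$ and $d_t=\operatorname{dist}(\cdot,tS)$. The lower bounds follow from (2), since $d_t\ge d$ and $\xi$ has the sign of $\lambda$.

For the upper bounds we may assume that $S$ is compact. Indeed, replacing $S$ by $S_j=S\cap j\mathbb B^n$ can only increase $d_t$. Moreover, $\operatorname{dist}(y,\operatorname{cone}S_j)$ is at most $|y|$ and decreases to $d(y)$. As $\xi<1/2$, dominated convergence applies.

**Plan.** We bound $d_t^2-d^2$ by the squared distance to the set on which the scale $t$ is optimal. We then take $t$ to be a median of the optimal scale under a suitable measure.

*Step 1: a pointwise bound.* Since $S$ is compact and $0\notin S$, its cone is closed. Let $\pi$ be the projection onto this cone, and define

$$\mathcal Z_t:=\{y:\pi(y)\in tS\},\qquad \hat t(y):=\min\{t\ge0:\pi(y)\in tS\}.$$

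The function $d^2$ is convex with gradient $2(y-\pi(y))$. Hence, for $c\in\mathcal Z_t$,

$$d_t^2(y)\le|y-\pi(c)|^2=d^2(c)+2\langle c-\pi(c),y-c\rangle+|y-c|^2\le d^2(y)+|y-c|^2 .$$

Thus $d_t^2-d^2\le\operatorname{dist}^2(\cdot,\mathcal Z_t)$.

*Step 2: isoperimetry.* The closed sets $\mathcal Z^-=\pi^{-1}([0,t]S)$ and $\mathcal Z^+=\pi^{-1}([t,\infty)S)$ cover $\mathbb R^n$. Their intersection is $\mathcal Z_t$, because $S$ is convex. Every segment joining them meets this intersection, so

$$\operatorname{dist}(y,\mathcal Z_t)=\max\{\operatorname{dist}(y,\mathcal Z^-),\operatorname{dist}(y,\mathcal Z^+)\}.$$

Let $\nu$ be as in Section II-D, and suppose that $t$ is a $\nu$-median of $\hat t$. Then $\nu(\mathcal Z^\pm)\ge1/2$. Applying (4) to both sets shows that

$$d_t^2-d^2\ \text{ is stochastically dominated under }\nu\text{ by }\ Z^2/\alpha.\tag{8}$$

The standard Gaussian measure gives $U_\delta\le\delta+1$.

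*Step 3: $\lambda<0$.* Take $\nu\propto\exp(\xi d^2(y)-|y|^2/2)$, for which $\alpha=1$. By (8),

$$\frac{\mathbb Ee^{\xi d_t^2(g)}}{\mathbb Ee^{\xi d^2(g)}}=\mathbb E_\nu e^{\xi(d_t^2-d^2)}\ge\mathbb Ee^{\xi Z^2}=e^\lambda .$$

Taking logarithms and dividing by $\lambda<0$ proves the claim.

*Step 4: $\lambda>0$.* Take $\nu_t\propto e^{-W_t}$, where $W_t(y)=|y|^2/2-\xi d_t^2(y)$. With $\alpha=1-2\xi$, we have $\nabla W_t=\alpha y+2\xi\,\Pi_{tS}(y)$, so $\nabla^2W_t\succeq\alpha I$. We need a value $t$ that is a median of $\hat t$ under $\nu_t$ itself.

Let $s_1$ be the shortest element of $S$, and put $y_t=-2\xi ts_1/\alpha$. Then $\Pi_{tS}(y_t)=ts_1$, $\nabla W_t(y_t)=0$ and $\pi(y_t)=0$. Integration by parts gives

$$\alpha\,\mathbb E_{\nu_t}|y-y_t|^2\le\mathbb E_{\nu_t}\langle y-y_t,\nabla W_t(y)\rangle=n .$$

Also $\hat t(y)\le|\pi(y)|/|s_1|\le|y-y_t|/|s_1|$. The second moment of $\hat t$ under $\nu_t$ is therefore bounded uniformly in $t$. Consequently,

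$$t:=\inf\{r\ge0:\nu_r\{\hat t\le r\}\ge1/2\}<\infty .$$

By dominated convergence, $r\mapsto\nu_r$ is continuous in total variation. Approaching $t$ through the set in this definition gives $\nu_t\{\hat t\le t\}\ge1/2$. Approaching from below gives $\nu_t\{\hat t\ge t\}\ge1/2$, which is trivial if $t=0$. Now (8) yields

$$\frac{\mathbb Ee^{\xi d^2(g)}}{\mathbb Ee^{\xi d_t^2(g)}}=\mathbb E_{\nu_t}e^{-\xi(d_t^2-d^2)}\ge(1+2\xi/\alpha)^{-1/2}=e^{-\lambda}.$$

Together with (2), this proves the claim. ∎

## Appendix C: Proof of Theorem 3

For $\lambda\ge0$, define the tilted law $\mathbb P_\lambda\{V=k\}=v_ke^{\lambda k-\Lambda(\lambda)}$. Its mean is $\delta_\lambda=\Lambda'(\lambda)$ and its variance is $\sigma_\lambda^2=\Lambda''(\lambda)$. Define $z_\lambda\ge0$ by

$$\tfrac12z_\lambda^2=\lambda\delta_\lambda-\Lambda(\lambda)=\int_0^\lambda\theta\sigma_\theta^2\,d\theta.\tag{9}$$

In Appendices C–E, the notation $a_1\lesssim a_2$ means $a_1\le Ce^{C\lambda}a_2$.

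**Plan.** We reduce the theorem to the claim that

$$\mathbb P\{V\ge\delta_\lambda+C\}\le\bar\Phi(z_\lambda)\le\mathbb P\{V\ge\delta_\lambda-C\}\qquad\text{for all }\lambda\ge0.\tag{10}$$

For small $\lambda$, we prove (10) by Stein's method under $\mathbb P_\lambda$. For larger $\lambda$, estimates up to a factor $e^{C\lambda}$ suffice, since a bounded shift absorbs such a factor. Both parts use the following lemma, proved in Appendix D.

**Lemma 1.** *Let the cone be polyhedral, and let $\lambda\ge0$. There are random variables $R$ and $T$, defined jointly with $V\sim\mathbb P_\lambda$, such that $\mathbb E_\lambda R=0$ and, for every function $\varphi$,*

$$\mathbb E_\lambda[(V-\delta_\lambda-R)\varphi(V)]=\mathbb E_\lambda\big[T\,(\varphi(V)-\varphi(V-1))\big].\tag{11}$$

*Moreover,*

$$\sigma_\lambda\lesssim\sigma,\qquad\operatorname{sd}(T)\lesssim\sigma,\qquad\operatorname{sd}(R)\lesssim\lambda\sigma,\tag{12}$$

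$$\mathbb E_\lambda T\ge e^{-2\lambda}(\delta_\lambda-\delta),\tag{13}$$

$$|\mathbb E_\lambda T-\sigma^2|+|\sigma_\lambda^2-\sigma^2|\le C\lambda\sigma^2\qquad\text{if }\lambda\le1.\tag{14}$$

*Reduction to (10).* Let $z\ge0$. If $z=z_\lambda$ for some $\lambda\ge0$, convexity gives $\Lambda(\theta)+z^2/2\ge\theta\delta_\lambda$, with equality at $\theta=\lambda$. Thus $Q(z)=\delta_\lambda$, and (10) becomes

$$\mathbb P\{V\ge Q(z)+C\}\le\bar\Phi(z)\le\mathbb P\{V\ge Q(z)-C\}.\tag{15}$$

Otherwise $z^2/2\ge\lim_{\lambda\to\infty}z_\lambda^2/2=-\log v_{k^*}$, where $k^*$ is the largest value of $V$. Then $Q(z)=k^*$, and (15) holds because $\bar\Phi(z)\le e^{-z^2/2}\le v_{k^*}$.

Taking complements in (15) and increasing $C$ by one proves the theorem for $z\ge0$. For $z<0$, apply (15) to the polar cone, whose function $Q^\circ$ satisfies $Q^\circ(-z)=n-Q(z)$.

Both $\delta_\lambda$ and $z_\lambda$ are continuous in $\lambda$ and in $(v_k)$, so (10) survives limits if $C$ is increased by one. It is trivial when $\sigma=0$. We may therefore assume that the cone is polyhedral, $\sigma>0$ and $\lambda>0$.

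Write $z=z_\lambda$, $N=V-\delta_\lambda$ and $\tau^2=\mathbb E_\lambda T$. Define

$$G(c):=\mathbb E_\lambda\big[e^{-\lambda N}\mathbf 1_{N\ge c}\big],\qquad\Psi(z):=\int_0^\infty e^{-zy}\phi(y)\,dy .$$

Then

$$\mathbb P\{V\ge\delta_\lambda+c\}=e^{-z^2/2}G(c),\qquad\bar\Phi(z)=e^{-z^2/2}\Psi(z).\tag{16}$$

On $[0,\infty)$, the function $\Psi$ is decreasing and comparable to $(1+z)^{-1}$, and $|\Psi'(z)|\le C(1+z)^{-2}$.

We fix a small absolute constant $\epsilon\le1$ at the end of Case 1. By (14), we may require that $\sigma_\theta^2\ge\sigma^2/2$ for $\theta\le\epsilon$.

*Case 1: $\lambda\le\epsilon$ and $\sigma\ge1/\epsilon$.* The constants in this case do not depend on $\epsilon$, provided it is small. By (9) and (14),

$$\sigma/2\le\tau\le2\sigma,\qquad z=\lambda\tau(1+O(\lambda)).$$

The bounds on $\Psi$ and $\Psi'$ give

$$|\Psi(z)-\Psi(\lambda\tau)|\le\frac{C\lambda^2\tau}{(1+\lambda\tau)^2}\le\frac C\tau,\qquad(e^\lambda-1)\Psi(z)\le\frac C\tau.\tag{17}$$

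For $c\in\mathbb R$, let $h(y)=e^{-\lambda(y-c)}\mathbf 1_{y\ge c}$ and $\bar h=\mathbb Eh(\tau Z)$. Then $0\le h\le1$, $\int h=1/\lambda$ and $\bar h\le(\sqrt{2\pi}\lambda\tau)^{-1}$. The Stein equation $\tau^2\varphi'(y)-y\varphi(y)=h(y)-\bar h$ has the solution

$$\varphi(y)=\frac1{\tau^2}\int_{-\infty}^y(h(v)-\bar h)e^{(y^2-v^2)/(2\tau^2)}dv=-\frac1{\tau^2}\int_y^\infty(h(v)-\bar h)e^{(y^2-v^2)/(2\tau^2)}dv .$$

Use the first integral for $y\le0$ and the second for $y\ge0$. The exponential is then at most $1$, and its integral is at most $\min\{\tau\sqrt{\pi/2},\tau^2/|y|\}$. Hence $|y\varphi(y)|\le1$, and

$$|\varphi'|\le\frac2{\tau^2},\qquad|\varphi|\le\min\Big\{\frac2\tau,\frac2{\lambda\tau^2}\Big\}.\tag{18}$$

Let $N'=N-\Upsilon$, where $\Upsilon$ is uniform on $[0,1]$ and independent of $(V,R,T)$. Identity (11) gives $\mathbb E_\lambda[(N-R)\varphi(N)]=\mathbb E_\lambda[T\varphi'(N')]$. Therefore

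$$\mathbb E_\lambda h(N')-\bar h=\mathbb E_\lambda[(\tau^2-T)\varphi'(N')]-\mathbb E_\lambda[R\varphi(N)]+\mathbb E_\lambda[N\varphi(N)-N'\varphi(N')].$$

By (18) and (12),

$$|\mathbb E_\lambda h(N')-\bar h|\le\frac{2\operatorname{sd}(T)}{\tau^2}+\frac{2\operatorname{sd}(R)}{\lambda\tau^2}+\frac{2\sigma_\lambda}{\tau^2}+\frac2\tau\le\frac C\tau.\tag{19}$$

Define

$$\tilde G(c):=\mathbb E_\lambda[e^{-\lambda N'}\mathbf 1_{N'\ge c}],\qquad G_0(c):=\frac1\tau\int_c^\infty e^{-\lambda y}\phi(y/\tau)\,dy .$$

We have $G(c+1)\le\tilde G(c)\le e^\lambda G(c)$ and $G_0(0)=\Psi(\lambda\tau)$. For $|c|\le1/\lambda$, (19) gives $|\tilde G(c)-G_0(c)|\le C/\tau$.

Now let $0\le c\le\min\{1/\lambda,\tau\}$. On $[-c,c]$ we have $e^{-\lambda y}\phi(y/\tau)\ge e^{-1}\phi(1)>1/12$. Combining these facts with (17), we find an absolute constant $C'$ such that

$$G(c+1)\le\Psi(z)+\frac{C'-c/12}\tau,\qquad e^\lambda G(-c)\ge e^\lambda\Psi(z)+\frac{c/12-C'}\tau .$$

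Choose $c=12C'$, and then $\epsilon\le1/(2c)$ so that this $c$ is admissible. By (16), we obtain (10). The value of $\epsilon$ is fixed from now on.

*Case 2: $\lambda\le\epsilon$ and $\sigma<1/\epsilon$.* By (9) and (12), the nonnegative numbers $\sigma$, $z$ and $\delta_\lambda-\delta$ are bounded by absolute constants. For large $C$, Chebyshev's inequality makes the left side of (10) at most $\bar\Phi(z)$ and the right side at least $1/2$. This proves (10).

*Case 3: $\lambda\ge\epsilon$.* Here $\delta_\lambda-\delta\ge\epsilon\sigma^2/2$ and $\epsilon^2\sigma^2/2\le z^2\lesssim\sigma^2$. With (13), this gives

$$\sigma^2\lesssim\tau^2,\qquad\Psi(z)\lesssim\frac1{1+\sigma}\lesssim\Psi(z).\tag{20}$$

Apply (11) to the indicator of $[k,\infty)$. By (12),

$$\tau^2\,\mathbb P_\lambda\{V=k\}\le\mathbb E_\lambda[T\mathbf 1_{V=k}]+\operatorname{sd}(T)\le\sigma_\lambda+\operatorname{sd}(R)+\operatorname{sd}(T)\lesssim\sigma .$$

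Thus $\mathbb P_\lambda\{V=k\}\lesssim\min\{1,1/\sigma\}\lesssim\Psi(z)$ for all $k$. Summing a geometric series gives $G(c)\le Ce^{(C-c)\lambda}\Psi(z)$. As $\lambda\ge\epsilon$, a large absolute $c$ proves the left inequality in (10).

For the right inequality, let $\ell$ be the piecewise linear interpolation of $k\mapsto\log\mathbb P_\lambda\{V=k\}$ on the support of $V$. It is concave by Appendix F. The number $-\mathbb E_\lambda\ell(V)$ is the differential entropy of $V-\Upsilon$. Since the normal law maximizes entropy at a given variance, Jensen's inequality gives

$$\ell(\delta_\lambda)\ge\mathbb E_\lambda\ell(V)\ge-\tfrac12\log\big(2\pi e(\sigma_\lambda^2+\tfrac1{12})\big).$$

By (12) and (20), some integer $k$ with $|k-\delta_\lambda|\le1$ therefore satisfies $\Psi(z)\lesssim\mathbb P_\lambda\{V=k\}$. By (16), there is an absolute $c>0$ such that

$$\mathbb P\{V\ge\delta_\lambda-1\}\ge e^{-c\lambda}\,\bar\Phi(z_\lambda)\qquad\text{for all }\lambda\ge\epsilon.\tag{21}$$

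It remains to exchange the factor $e^{-c\lambda}$ for a shift. If $\delta_\lambda-c\ge\delta_\epsilon$, choose $\theta\in[\epsilon,\lambda]$ with $\delta_\theta=\delta_\lambda-c$. By (9), $z_\lambda^2-z_\theta^2\ge2c\theta$. Since $\Psi$ decreases, (21) at $\theta$ gives

$$\bar\Phi(z_\lambda)\le e^{-c\theta}\bar\Phi(z_\theta)\le\mathbb P\{V\ge\delta_\lambda-c-1\}.$$

If $\delta_\lambda-c<\delta_\epsilon$, then Cases 1 and 2 at the parameter $\epsilon$ give

$$\bar\Phi(z_\lambda)\le\bar\Phi(z_\epsilon)\le\mathbb P\{V\ge\delta_\epsilon-C\}\le\mathbb P\{V\ge\delta_\lambda-c-C\}.$$

This completes the proof of (10). ∎

## Appendix D: Proof of Lemma 1

**Plan.** We realize $\mathbb P_\lambda$ through a strongly log-concave vector and derive (11) from the divergence theorem. We then bound the fluctuations of $R$ and $T$ by comparing the cone with a subspace.

Let $\mathcal C$ be polyhedral, and write $p=\Pi_{\mathcal C}$ and $q=\Pi_{\mathcal C^\circ}$. Thus $y=p(y)+q(y)$ and $p(y)\perp q(y)$. For a face $\mathcal F$, put $\mathcal N_{\mathcal F}=\mathcal C^\circ\cap\mathcal F^\perp$. The cells $\mathcal F+\mathcal N_{\mathcal F}$ tile $\mathbb R^n$. Inside such a cell, $J:=Dp$ is the orthogonal projector onto $\operatorname{span}\mathcal F$, and $p(y)=J(y)y$.

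Set

$$a:=e^{-2\lambda},\qquad H:=\tfrac12(a|p|^2+|q|^2).$$

Then $\nabla H=ap+q$ and $aI\preceq\nabla^2H\preceq I$. Let $X$ have density proportional to $e^{-H}$, and put $V=\operatorname{tr}J(X)$. The density factorizes on each cell. Rescaling the first factor, and using polar coordinates in the second, gives

$$V\sim\mathbb P_\lambda,\qquad\mathbb E\big[|q(X)|^2\,\big|\,V\big]=n-V.\tag{22}$$

For $\rho\in[0,1]$, write $s=\sqrt{1-\rho^2}$ and $Y=\rho X+sg$, with $g$ independent of $X$. Define

$$w(y):=\int_0^1\mathbb E\,q(\rho y+sg)\,d\rho,\qquad\text{so that}\qquad Dw(y)=\int_0^1\rho\,\mathbb E[I-J(\rho y+sg)]\,d\rho .$$

We have $w(y)\in\mathcal C^\circ$, and $Dw$ is symmetric and positive semidefinite. Since $\int_0^1d\rho/s<\infty$, the field $w$ is $C^2$ with bounded first and second derivatives. Differentiate $\mathbb E|q(\rho y+sg)|^2$ in $\rho$, use Gaussian integration by parts, and integrate over $[0,1]$. The result is

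$$2\langle w(y),y\rangle-2\operatorname{div}w(y)=|q(y)|^2-n+\delta.\tag{23}$$

*Step 1: the identity.* With all functions evaluated at $X$, define

$$A:=-\langle w,p\rangle\ge0,\qquad B:=\operatorname{tr}(J\,Dw)\ge0,$$

$$T:=2aA+2B,\qquad T':=2\langle w,q\rangle-2\operatorname{tr}((I-J)Dw).$$

On the cell of $\mathcal F$, the divergence of $2e^{-H}w$ along $\operatorname{span}\mathcal F$ is $Te^{-H}$. Its divergence along $\mathcal F^\perp$ is $-T'e^{-H}$.

Consider faces $\mathcal F\subset\mathcal G$ of dimensions $k$ and $k+1$. Let $\eta$ be the unit vector in $\mathcal F^\perp\cap\operatorname{span}\mathcal G$ that points toward $\mathcal G$. Then $\mathcal F$ is a facet of $\mathcal G$ with outer normal $-\eta$, while $\mathcal N_{\mathcal G}$ is a facet of $\mathcal N_{\mathcal F}$ with outer normal $\eta$. All facets of the faces and of their normal cones arise from such pairs.

Apply the divergence theorem in each $\mathcal G$ and in each $\mathcal N_{\mathcal F}$. For every integer $k$, we obtain

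$$\mathbb E[T\mathbf 1_{V=k+1}]=-\frac2{\int e^{-H}}\sum_{\mathcal F\subset\mathcal G}\ \int_{\mathcal F+\mathcal N_{\mathcal G}}\langle w,\eta\rangle e^{-H}=\mathbb E[T'\mathbf 1_{V=k}],$$

where the sum runs over these pairs and its integrals use surface measure. Hence $\mathbb E[T'\varphi(V)]=\mathbb E[T\varphi(V-1)]$.

By (23), $T-T'=n-|q|^2-\delta-2(1-a)A$. Using (22), we conclude that

$$\mathbb E[(V-\delta-2(1-a)A)\varphi(V)]=\mathbb E[T(\varphi(V)-\varphi(V-1))].$$

The choice $\varphi=1$ gives

$$\delta_\lambda-\delta=2(1-a)\,\mathbb EA.\tag{24}$$

Thus (11) holds with $R:=2(1-a)(A-\mathbb EA)$. Inequality (13) follows from (24) and $T\ge2aA$.

*Step 2: the mean of $B$.* Differentiating (23) gives $\nabla\operatorname{div}w=w+Dw\,y-q$. Therefore

$$\operatorname{div}(Dw\,p)=\operatorname{tr}(J\,Dw)+\langle w,p\rangle+\langle Dw\,p,y\rangle .$$

Integrate by parts against $e^{-H}$, using $\nabla H=y-(1-a)p$. This gives

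$$\mathbb EB=\mathbb EA-(1-a)\,\mathbb E\langle Dw\,p,p\rangle.\tag{25}$$

When $\lambda=0$, identity (11) with $\varphi(k)=k$ now yields

$$\sigma^2=\mathbb ET=4\,\mathbb EB.\tag{26}$$

*Step 3: two auxiliary estimates.* For $\rho<1$, the law of $X$ given $Y$ is proportional to $e^{-W}$, where $W(y)=H(y)+|Y-\rho y|^2/(2s^2)$. This potential satisfies

$$as^{-2}I\preceq\nabla^2W\preceq s^{-2}I,\tag{27}$$

and $s\nabla W(X)$ equals $\zeta:=s\nabla H(X)-\rho g$. The next two lemmas are proved in Appendix E, using nothing from Steps 4–6.

**Lemma 2.** *There is an orthogonal projector $P$ with the following property. Put $P^\perp=I-P$, $r(y)=p(y)-Py$ and $K=Dr=J-P$. For $M\in\{P,P^\perp\}$, uniformly in $\rho\in[0,1]$,*

$$\|r(Y)\|+\|K(Y)\|+\|K(Y)M\zeta\|+\|K(Y)MX\|+\|K(Y)Mg\|\lesssim\sigma .$$

**Lemma 3.** *Let $W$ be any potential with Lipschitz gradient satisfying (27), and let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz. Under the probability measure proportional to $e^{-W}$,*

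$$\operatorname{sd}(\operatorname{div}F)\lesssim\|DF\|+s\,\|DF^{\mathsf T}\nabla W\| .$$

The case $\rho=1$ of Lemma 2 covers $r(X)$ and $K(X)$. Note that

$$\nabla H(y)=\Gamma y-(1-a)r(y),\qquad\Gamma:=aP+P^\perp,\tag{28}$$

and that $(I-J(Y))p(X)=-K(Y)PX+(I-J(Y))r(X)$. Lemma 2 therefore also gives

$$\|K(X)\nabla H(X)\|+\|K(X)\zeta\|+\|(I-J(Y))p(X)\|\lesssim\sigma.\tag{29}$$

*Step 4: the fluctuations of $V$ and $A$.* We have $V=\operatorname{tr}P+\operatorname{div}r(X)$. Lemma 3 with $W=H$ and $s=1$, together with Lemma 2 and (29), gives $\sigma_\lambda\lesssim\sigma$.

The gradient of $\langle w,p\rangle$ is $Dw\,p+Jw$. Since $q(Y)=P^\perp Y-r(Y)$ and $JP^\perp=KP^\perp$, its two terms at $X$ are

$$Dw\,p=\int_0^1\rho\,\mathbb E[(I-J(Y))p(X)\mid X]\,d\rho,$$

$$Jw=\int_0^1\big(\rho K(X)P^\perp X-J(X)\,\mathbb E[r(Y)\mid X]\big)\,d\rho .$$

Both have norm $\lesssim\sigma$, so (5) gives $\operatorname{sd}(A)\lesssim\sigma$. As $1-a\le2\lambda$, we get $\operatorname{sd}(R)\lesssim\lambda\sigma$. We also record that

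$$0\le\mathbb E\langle Dw\,p,p\rangle=\int_0^1\rho\,\|(I-J(Y))p(X)\|^2d\rho\lesssim\sigma^2.\tag{30}$$

*Step 5: the fluctuation of $B$.* We have $B=\int_0^1\rho\,\mathbb E[b\mid X]\,d\rho$, where $b:=\operatorname{tr}\big(J(X)(I-J(Y))\big)$. Fix $\rho<1$, and put $\Delta=J(X)-J(Y)=K(X)-K(Y)$. We apply Lemma 3 conditionally, in two ways.

Given $Y$, we have $b=\operatorname{div}F(X)$ for $F=(I-J(Y))p$, and $DF(X)^{\mathsf T}=J(X)\Delta$. Squaring the bound of Lemma 3 and averaging over $Y$ gives

$$\|b-\mathbb E[b\mid Y]\|\lesssim\|\Delta\|+\|\Delta\zeta\|\lesssim\sigma .$$

Given $X$, the vector $Y$ is normal with covariance $s^2I$. Here $b=\operatorname{div}F(Y)$ for $F=J(X)q$, and $DF(Y)^{\mathsf T}=(I-J(Y))\Delta$. Hence

$$\|b-\mathbb E[b\mid X]\|\lesssim\|\Delta\|+\|\Delta g\|\lesssim\sigma .$$

Write $h(Y)=\mathbb E[b\mid Y]$ and $\tilde h(y)=\mathbb Eh(\rho y+sg)$. Since $\tilde h(X)$ is the best approximation of $h(Y)$ by a function of $X$,

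$$\|h(Y)-\tilde h(X)\|\le\|h(Y)-\mathbb E[b\mid X]\|\lesssim\sigma .$$

Moreover, $\nabla\tilde h(y)=(\rho/s)\,\mathbb E[(h(\rho y+sg)-\tilde h(y))g]$. The Cauchy–Schwarz inequality, applied in the direction of this vector, gives $|\nabla\tilde h(y)|^2\le s^{-2}\operatorname{Var}h(\rho y+sg)$. By (5), $\operatorname{sd}(\tilde h(X))\lesssim\sigma/s$.

It follows that $\operatorname{sd}(b)\lesssim\sigma/s$. Since $\int_0^1d\rho/s=\pi/2$, we obtain $\operatorname{sd}(B)\lesssim\sigma$. This completes (12).

*Step 6: proof of (14).* The case $\lambda=0$ is (26), so let $0<\lambda\le1$. Put $L(\lambda)=(\delta_\lambda-\delta)/\lambda$. By (12), $0\le L\le C\sigma^2$. Equations (24), (25) and (30) give

$$\mathbb ET=2(1+a)\mathbb EA+O(\lambda\sigma^2)=\lambda\coth(\lambda)\,L+O(\lambda\sigma^2)=L+O(\lambda\sigma^2).$$

Taking $\varphi(k)=k$ in (11) gives

$$\sigma_\lambda^2=\mathbb ET+\operatorname{Cov}(R,V)=L+O(\lambda\sigma^2).$$

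Thus $L'=(\sigma_\lambda^2-L)/\lambda=O(\sigma^2)$. Since $L(0+)=\sigma^2$, we have $L=\sigma^2+O(\lambda\sigma^2)$, and (14) follows. ∎

## Appendix E: Proofs of Lemmas 2 and 3

### A. Proof of Lemma 2

*Choice of $P$.* Let $\bar J=\mathbb EJ(g)$ and $\kappa=\|J(g)-\bar J\|^2=\operatorname{tr}(\bar J-\bar J^2)$. For $\lambda=0$, the vectors $X$ and $Y$ are standard normal with correlation $\rho$. Expanding the entries of $J$ in Hermite polynomials gives $\mathbb E\operatorname{tr}(J(X)J(Y))\le|\bar J|^2+\rho\kappa$. By (26),

$$\sigma^2\ge4\kappa\int_0^1\rho(1-\rho)\,d\rho=\tfrac23\kappa .$$

Let $\mu_i\in[0,1]$ be the eigenvalues of $\bar J$, and let $P$ be its spectral projector for $[1/2,1]$. Gaussian integration by parts gives

$$\|r(g)\|^2=\operatorname{tr}\bar J-2\operatorname{tr}(P\bar J)+\operatorname{tr}P=\sum_i\min\{\mu_i,1-\mu_i\}\le2\kappa\le3\sigma^2.\tag{31}$$

We use this $P$ for all $\lambda\ge0$.

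*Pointwise identities.* The operator norm of $K$ is at most $1$, so $r$ is $1$-Lipschitz. We have $r=P^\perp y-q=P^\perp p-Pq$, $KP=-(I-J)P$ and $KP^\perp=JP^\perp$. Since $Jp=p$, $Jq=0$ and $\langle p,q\rangle=0$, it follows that

$$KPy=(I-J)r,\qquad KP^\perp y=Jr,\qquad|r|^2=\langle(P^\perp-P)r,y\rangle,\tag{32}$$

$$|KP|^2=-\operatorname{tr}(PK),\qquad|KP^\perp|^2=\operatorname{tr}(P^\perp K).\tag{33}$$

*The bound on $r(Y)$.* Let $c\ge1$. Then $cPy+P^\perp y=cp+q-(c-1)r$. Also $r(cp+q)=cP^\perp p-Pq$, whose norm is at most $c|r(y)|$. Hence

$$|r(cPy+P^\perp y)|\le(2c-1)|r(y)| .$$

Let $X'\sim\mathcal N(0,\Gamma^{-1})$ be independent of $g$. The vector $\rho X'+sg$ has the law of $cPg+P^\perp g$ for some $c\in[1,e^\lambda]$. By (31), $\|r(\rho X'+sg)\|\lesssim\sigma$ for every $\rho$.

By (6) and (28), we can couple $X$ and $X'$, independently of $g$, so that $\|X-X'\|\le a^{-1}\|r(X')\|\lesssim\sigma$. The Lipschitz property then gives $\|r(Y)\|\lesssim\sigma$.

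*The bound on $K(Y)$.* For any Lipschitz field $F$, integration by parts gives

$$\mathbb E\langle F(Y),\nabla H(X)\rangle=\rho\,\mathbb E\operatorname{div}F(Y),\qquad\mathbb E\langle F(Y),g\rangle=s\,\mathbb E\operatorname{div}F(Y).$$

By (28), $Y=\rho\Gamma^{-1}\nabla H(X)+sg+\rho(1-a)\Gamma^{-1}r(X)$. Take the inner product with $F(Y)$ for $F=(P^\perp-P)r$, and use (32):

$$\|r(Y)\|^2=\rho^2\,\mathbb E\operatorname{div}(\Gamma^{-1}F)(Y)+s^2\,\mathbb E\operatorname{div}F(Y)+\rho(1-a)\,\mathbb E\langle F(Y),\Gamma^{-1}r(X)\rangle .$$

By (33), $\operatorname{div}(\Gamma^{-1}F)\ge\operatorname{div}F=|K|^2$. Therefore

$$\|K(Y)\|^2\le\|r(Y)\|^2+a^{-1}\|r(Y)\|\,\|r(X)\|\lesssim\sigma^2 .$$

*The remaining bounds.* By (32), $\|K(Y)MY\|\le\|r(Y)\|\lesssim\sigma$. If $\rho=1$, this and the independence of $g=-\zeta$ from $Y=X$ finish the proof.

Let $\rho<1$. Integration by parts and (27) give $\mathbb E[\zeta\zeta^{\mathsf T}\mid Y]=s^2\,\mathbb E[\nabla^2W(X)\mid Y]\preceq I$. Thus $\|K(Y)M\zeta\|\le\|K(Y)\|\lesssim\sigma$. Put

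$$\zeta':=\zeta+s(1-a)r(X)=s\Gamma X-\rho g,\qquad\Theta:=\rho^2I+s^2\Gamma .$$

Then $\|K(Y)M\zeta'\|\lesssim\sigma$ as well, and

$$\Theta X=\rho Y+s\zeta',\qquad\Theta g=s\Gamma Y-\rho\zeta' .$$

Both $M\Theta$ and $M\Gamma$ are multiples of $M$ by numbers in $[a,1]$. Applying $K(Y)M$ to these two identities gives the last two bounds. ∎

### B. Proof of Lemma 3

Subtracting a constant from $F$, we may assume that $\mathbb EF=0$. Then (5) gives $\|F\|\le a^{-1/2}s\|DF\|$. Two integrations by parts give the standard identity

$$\mathbb E\big(\langle F,\nabla W\rangle-\operatorname{div}F\big)^2=\mathbb E\operatorname{tr}\big((DF)^2\big)+\mathbb E\langle F,\nabla^2W\,F\rangle .$$

It extends from smooth $F$ and $W$ to our setting by mollification and dominated convergence. Its right side is at most $(1+a^{-1})\|DF\|^2$. A second use of (5) gives

$$\operatorname{sd}\langle F,\nabla W\rangle\le a^{-1/2}s\,\|DF^{\mathsf T}\nabla W+\nabla^2W\,F\|\le a^{-1/2}s\,\|DF^{\mathsf T}\nabla W\|+a^{-1}\|DF\| .$$

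The triangle inequality proves the lemma. ∎

## Appendix F: Log-Concavity for Polyhedral Cones

This result, and its derivation from the Alexandrov–Fenchel inequality, are due to Fu and Wang [11]. Since $|p(y)|=\operatorname{dist}(y,\mathcal C^\circ)$ and $|q(y)|=\operatorname{dist}(y,\mathcal C)$, we have, for $t_1,t_2>0$,

$$t_1(\mathcal C\cap\mathbb B^n)+t_2(\mathcal C^\circ\cap\mathbb B^n)=\{y:|p(y)|\le t_1,\ |q(y)|\le t_2\}.$$

Summing over the cells shows that this set has volume $\sum_kv_k\kappa_k\kappa_{n-k}t_1^kt_2^{n-k}$, where $\kappa_k$ is the volume of $\mathbb B^k$. The mixed volumes of two convex bodies form a log-concave sequence [25, Section 7.3]. Hence $v_k\,k!\,\kappa_k\,(n-k)!\,\kappa_{n-k}$ is log-concave in $k$.

The sequence $k!\,\kappa_k=2^k\pi^{(k-1)/2}\int_0^\infty y^{(k-1)/2}e^{-y}dy$ is log-convex, so $(v_k)$ is log-concave. Its support is an interval, because the dimensions of the faces of $\mathcal C$ form one. ∎
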